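# How fast can fast fictitious play be?

Claude

*Autonomous unpublished manuscript*

**Abstract.**
B. Kummer conjectured that fictitious play with aggregated steps solves a skew-symmetric game of order $n$ with maximal entry $a$, up to an error $\delta$, in $na/\delta$ steps. We ask whether any choice of the step lengths achieves this. As in his tests, the method starts at zero and selects the smallest best response. We show that the best possible order is $n^2a/\delta$, up to a logarithmic factor. For all large $n$ there is a matrix on which every sequence of step lengths, even one chosen with knowledge of the solution, needs at least $c\,n^2a/\delta$ steps whenever $\delta\le a/n^2$. Conversely, a simple randomized rule needs, with high probability, $O(n^2(a/\delta)\ln(na/\delta))$ steps on every such game without a pure solution. Almost surely, a second version avoids the logarithm along a subsequence of steps.

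**Key words.**
matrix games, fictitious play, aggregation of steps, step length rules, lower bounds.

## 1 Introduction

Fictitious play was proposed by Brown [3], and J. Robinson [11] proved its convergence. For a skew-symmetric $(n,n)$ matrix $A$, each step adds one column of $A$ to a vector $z$, namely the column that belongs to a maximal component of $z$. Kummer [6] observed that all consecutive steps with the same column can be made at once, by a ratio test with $O(n)$ operations. He proposed two such methods, modR1 and modR2, which differ only in the step length, and he pointed to further possible lengths. On the basis of more than $10^7$ tests he conjectured that

$$s\le n\,\frac a\delta,\qquad a=\max_{i,k}a_{i,k},\tag{1.1}$$

steps ensure an error $\le\delta$.

Much has since been learned about Robinson's unit steps. Daskalakis and Pan [4] disproved Karlin's conjectured rate $t^{-1/2}$ for adversarial tie-breaking. For diagonal games and a fixed tie-breaking order, this rate is true [1]. Wang [12] found a skew-symmetric matrix with rate $t^{-1/3}$. By [6, Theorem 2], the product of step number and error of modR1 is unbounded for that matrix. Abernethy, Lazarsfeld and Wibisono [2] obtained the rate $t^{-1/k}$ for every $k\ge2$.

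These examples concern one particular choice of step lengths. Other choices are natural, since fictitious play is a Frank–Wolfe method [5], and optimized step sizes have recently been studied in [8]. So the question behind (1.1) remains: how many steps are needed if the lengths are chosen as well as possible?

We study this question for methods which start at $z=0$ and select the smallest maximal index. The step lengths may be arbitrary positive numbers. The main result is Theorem 2. For large $n$ and small $\delta$, it gives a matrix with $a=1$ on which *all* step lengths need at least

$$c\ \delta^{-1}\,\min\{n,\delta^{-1}\}\,\min\{n,\delta^{-1/2}\}\tag{1.2}$$

steps, where $c>0$ is an absolute constant. For $\delta\le n^{-2}$ this equals $c\,n^2/\delta$. Hence no rule satisfies (1.1), even with an additional constant factor. To our knowledge, no lower bound exceeding the order $na/\delta$ was known for free step lengths.

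Theorem 1 shows that $n^2$ is the right order. It suffices to prolong a few of Kummer's steps by random amounts. In particular, the slow rates of [2, 12] do not occur for this rule on skew-symmetric games.

Section 2 describes the class of methods and the randomized algorithm modR3. Section 3 contains the upper estimate, and section 4 the lower one. Consequences and remaining gaps are stated in section 5.

*Notations:* As in [6], $\max z$ is the largest component of $z$, $e^i$ is the $i$th unit vector, and $\alpha(x)=\max Ax$ is the error of a mixed strategy $x$. The Euclidean norm is $|\cdot|$. We always assume

(A1) $A^T=-A$, and every column of $A$ contains a positive entry.

If the second condition fails, some unit vector solves the game.

## 2 The basic algorithms

### 2.1 Fictitious play with free step lengths

For $y\in\mathbb R^n$, let $i(y)$ be the smallest index of a maximal component of $Ay$. A *run* is a sequence

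$$y(0)=0,\qquad y(s+1)=y(s)+\lambda(s)\,e^{i(y(s))},\qquad\lambda(s)>0.\tag{2.1}$$

The index $i(y(s))$ is *active* at step $s$, and the components of $z=Ay$ are the *scores*. For $s>0$ we put

$$H(s)=\max Ay(s),\qquad t(s)=\|y(s)\|_1,\qquad x(s)=\frac{y(s)}{t(s)},\qquad\text{so that}\quad\alpha(x(s))=\frac{H(s)}{t(s)}.$$

*Comments:*
Because $a_{i,i}=0$, the active index keeps its score during its step. Hence $H$ never decreases, and (A1) gives $H(s)>0$ for $s>0$.

In terms of mixed strategies, (2.1) means $x(s+1)=(1-\gamma_s)x(s)+\gamma_se^{i}$ with a best response $i$ and an arbitrary $\gamma_s\in(0,1)$. Both players of the symmetric game use the same lengths. Robinson's method, modR1 and modR2, with initial vector zero and the smallest-index rule, all generate runs.

### 2.2 Aggregated steps and modR3

Robinson's step is the map $R(y)=y+e^{i(y)}$ on $\mathbb Z^n$. An *aggregated step* from $y$, with $i=i(y)$, has the length

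$$\mu=\min\{k\in\mathbb N\mid i(y+ke^i)\neq i\}.$$

By (A1), $\mu$ is finite. It is found by one ratio test in column $i$. Except at exact ties, this is the step of modR1. Since $i$ is still maximal at $y+(\mu-1)e^i$, such a step raises $H$ by at most $a$.

**modR3.**
*A block of size $L$: Draw $j$ and $u$ independently and uniformly from $\{1,\dots,L\}$. Make $j$ aggregated steps, and prolong the last one by $u$.*

*A stage $(K,L)$ consists of $K$ independent blocks of size $L$. Start at $y=0$ and perform a prescribed sequence of stages.* $\diamond$

A block has at most $L$ steps and raises $H$ by at most $2aL$. We denote by $\tau$ the total length of its $j$ steps without the prolongation.

**Lemma 1** *The map $R$ is injective. The initial point of a block and its numbers $j,u$ are determined by its final point, its last active index and $\tau$.* $\diamond$

*Proof.* Suppose $y+e^i=y'+e^k$ with $i=i(y)<k=i(y')$. For $z=Ay$ and $z'=Ay'$, skew-symmetry gives

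$$z'_i=z_i-a_{i,k},\qquad z'_k=z_k+a_{k,i}=z_k-a_{i,k}.$$

So $z'_i-z'_k=z_i-z_k\ge0$, which contradicts $i(y')=k>i$. Thus $R(y)=R(y')$ implies equal active indices, and hence $y=y'$.

Now let a block lead from $y$ to $y'$ with last active index $i$, and put $y''=y'-ue^i=R^\tau(y)$. The set $\{v\mid i(v)=i\}$ is convex. It contains $y''-e^i$ but not $y''$. Therefore $u+1$ is the least integer $k\ge0$ with $i(y'-ke^i)=i$. This determines $u$ and $y''$. Injectivity of $R^\tau$ determines $y$, and then $y$ and $\tau$ determine $j$. $\square$

## 3 Estimates of convergence for modR3

We call a stage $(K,L)$ *short* if the numbers $\tau$ of its blocks have a sum $\le KL^2/(12n)$. Short stages are rare, because they allow a short description of the random choices. This type of counting is known from Moser [9].

**Lemma 2** *Let stages $(K_p,L_p)$, $p_0\le p\le p_1$, be performed from a fixed point of $\mathbb Z^n$. The probability that all of them are short is at most*

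$$\Big(\frac e{12}\Big)^{\sum_pK_p}(B+1)^n,\qquad\text{where}\quad B=\sum_pK_p\Big(\frac{L_p^2}{12n}+L_p\Big).\qquad\diamond$$

*Proof.* Apply Lemma 1 backwards, block by block. All random choices are then determined by the final point, together with the last active index and the number $\tau$ of each block.

If all stages are short, there are at most $(B+1)^n$ final points. For a short stage $(K,L)$ put $T=KL^2/(12n)$. It has at most $n^K$ index sequences and at most $\binom{\lfloor T\rfloor}{K}\le(eT/K)^K$ sequences of positive integers $\tau$. The product of these bounds is $(eL^2/12)^K$. The stage has $L^{2K}$ equally probable choices, and the assertion follows. $\square$

**Theorem 1** *(Convergence of modR3) Let $A$ satisfy (A1).*

*(i) For $0<\delta\le a$, put $L=\lceil24\,na/\delta\rceil$ and $K=3n\lceil\ln L\rceil$. The single stage $(K,L)$ has at most*

$$KL=O\Big(n^2\,\frac a\delta\,\ln\frac{na}\delta\Big)\tag{3.1}$$

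*steps. With probability at least $1-L^{-n}$, it ends with an error $\le\delta$.*

*(ii) With the stages $(n,2^p)$, $p=1,2,\dots$, we have almost surely*

$$\liminf_{s\to\infty}\ s\,\alpha(x(s))\le96\,n^2a.\qquad\diamond\tag{3.2}$$

*Proof.* (i) If the stage is not short, its final error is at most

$$2aKL\cdot\frac{12n}{KL^2}\le\delta.$$

Since $n\le L/24$, we have $B\le\frac38\lceil\ln L\rceil L^2$, and so $B+1\le L^3$. Moreover $(e/12)^K\le4^{-K}\le L^{-4n}$. Lemma 2 gives the claim.

(ii) Fix $p_0$ and the choices before stage $p_0$. For large $p_1$, the stages $p_0,\dots,p_1$ satisfy $B+1\le4^{p_1}$. They are all short with probability at most $(e/12)^{n(p_1-p_0+1)}\,4^{np_1}$, which vanishes as $p_1\to\infty$. So, almost surely, infinitely many stages are not short. At the end of such a stage $p$,

$$s\le n2^{p+1},\qquad H\le an2^{p+2},\qquad t>4^p/12.$$

This yields $sH/t\le96\,n^2a$. $\square$

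## 4 A matrix which is slow for all step lengths

We first describe the idea. Let $m$ strategies be the vertices of a regular polygon, with oriented area as payoff. Fictitious play then moves a point around the origin. At distance $h$, a step which does not enlarge $h$ has a length of order at most $h/m$. Long steps are only possible after $h$ has been enlarged, and this raises $H$ by the same amount.

Our game stores $d$ such points, which use the *same* $m$ strategies in turn. Each point has to be enlarged separately. Hence most of them stay at distance $O(H/d)$, and their steps have length $O(H/(md))$ on average. The main task is to exchange the points by means of only $O(d)$ further strategies, in a way that no step lengths can disturb.

The exchanges are controlled by a long rock-paper-scissors cycle. For unit steps, fictitious play on such cycles was analyzed in [7]. The description by a skew form follows the Hamiltonian view of fictitious play in [10].

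### 4.1 The matrix

Fix integers $d\ge2$ and $m\ge8$, and put

$$r=10^4,\qquad\kappa=2\sin\frac\pi{2r},\qquad\eta=\sqrt{2\kappa/9}<\frac1{100},\qquad M=4r(d-1),\qquad N=2M+4.$$

We use a real vector space with a skew bilinear form $\omega$. It is the direct sum of three mutually $\omega$-orthogonal parts.

1. A plane with basis $f,g$ and $\omega(f,g)=1$.
2. A space with basis $v_0,\dots,v_{N-1}$, indices mod $N$. Here $\omega(v_{j+1},v_j)=1$, and $\omega(v_k,v_j)=0$ for $k\ne j\pm1$.
3. The Euclidean space $W=W_0\oplus\dots\oplus W_{d-1}$ of $d$ planes, which are orthogonal and $\omega$-orthogonal. Each $W_\nu$ has an orthonormal basis $b_\nu,b'_\nu$ with $\omega(b_\nu,b'_\nu)=1$. These bases identify the planes with each other.

Let $c_1,\dots,c_m\in W_0$ be unit vectors forming a regular polygon. For a plane vector $w$, put $h(w)=\max_k\omega(c_k,w)$. This function is subadditive, and

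$$\cos(\pi/m)\,|w|\le h(w)\le|w|.\tag{4.1}$$

In particular, $|w|\le1.1\,h(w)$.

For $\nu=1,\dots,d-1$ put $q_\nu=(b_0-b_\nu)/\sqrt2$ and $q'_\nu=(b'_0-b'_\nu)/\sqrt2$. The sequence $u_1,\dots,u_M\in W$ consists of $d-1$ groups. Group $\nu$ is the $r$-fold repetition of

$$\eta q_\nu,\quad-\eta q_\nu,\quad\eta q'_\nu,\quad-\eta q'_\nu.$$

The strategies are the following vectors, numbered in the listed order:

$$\begin{aligned}&F=g+v_0/N,\qquad P=f,\qquad Q=-f,\qquad G_k=-g+c_k\quad(1\le k\le m),\\&V_j=v_j\quad(1\le j\le N-1),\qquad T_l=\tfrac23(v_{2l}+v_{2l+1})+u_l\quad(1\le l\le M).\end{aligned}$$

The matrix $A(d,m)$ has the entry $\omega(S,S')$ in row $S$ and column $S'$. It satisfies (A1), and

$$a=1,\qquad n=m+12r(d-1)+6.\tag{4.2}$$

For a run, we write

$$\sum_Sy_S\,S=\beta g-\xi f+\sum_jY_jv_j+w,\qquad w=(w_0,\dots,w_{d-1})\in W,\qquad p_j=Y_{j-1}-Y_{j+1}.$$

Thus $\beta=y_F-y_G$ with $y_G=\sum_ky_{G_k}$, and $\xi=y_Q-y_P$. The table lists the scores and the changes caused by a step of length $\lambda$.

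| strategy | score | changes |
|---|---|---|
| $F$ | $\xi+p_0/N$ | $\beta$ by $\lambda$; $\ p_1$ by $\lambda/N$; $\ p_{N-1}$ by $-\lambda/N$ |
| $P$ | $\beta$ | $\xi$ by $-\lambda$ |
| $Q$ | $-\beta$ | $\xi$ by $\lambda$ |
| $G_k$ | $-\xi+\omega(c_k,w_0)$ | $\beta$ by $-\lambda$; $\ w_0$ by $\lambda c_k$ |
| $V_j$ | $p_j$ | $p_{j+1}$ by $\lambda$; $\ p_{j-1}$ by $-\lambda$ |
| $T_l$ | $\frac23(p_{2l}+p_{2l+1})+\omega(u_l,w)$ | $p_{2l+1},p_{2l+2}$ by $\frac23\lambda$; $\ p_{2l-1},p_{2l}$ by $-\frac23\lambda$; $\ w$ by $\lambda u_l$ |

Since $N$ is even,

$$\sum_{j\text{ odd}}p_j=\sum_{j\text{ even}}p_j=0.\tag{4.3}$$

If $G_k$ is active, then $\omega(c_k,w_0)=h(w_0)$ and $H=-\xi+h(w_0)$. So its step raises $h(w_0)$ by a nonnegative amount, which is at most the increase of $H$. We call this amount the *gain* of the step. The sum $X$ of all gains so far satisfies $X\le H$.

### 4.2 The order of the active indices

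A strategy is *activated* at the first step of a series of consecutive steps in which it is active. We distinguish two kinds of index sequences.

- A *short loop* consists of $P$, then one or more of the $G_k$, then $Q$.
- A *long loop* is $V_1,V_2,(T_1),V_3,V_4,(T_2),V_5,\dots,(T_M),V_{N-3},V_{N-2},V_{N-1}$, where each $T_l$ may be missing.

The part of a long loop that belongs to group $\nu$ is called *exchange $\nu$*. It lasts from the activation of $V_{2l}$ for the first $l$ of the group to the activation of $V_{2l+1}$ for the last one.

**Lemma 3** *Every run for $A(d,m)$ has the following properties.*

*(i) Up to immediate repetitions, the active indices are $F$, a loop, $F$, a loop, and so on. The run may remain in an unfinished part of this pattern.*

*(ii) Whenever $F$ is activated, $\xi\ge0$, $p_0\ge0$ and $p_j\le0$ for $2\le j\le N-2$. At the start and after each long loop, also $p_1\le0$.*

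*(iii) While $V_j$ is active, $p_k\le0$ for all $k\in\{1,\dots,N-1\}$ with $|k-j|\ge2$.*

*(iv) Exchange $\nu$ replaces $(w_0,w_\nu)$ by $(w_\nu+\varepsilon,\ w_0+\varepsilon')$ and leaves the other planes unchanged. If $H$ increases by $\Delta$ during the exchange, then $|\varepsilon|+|\varepsilon'|\le\Delta/20$.* $\diamond$

*Proof.* We use induction over the steps, and include the assertion

$$|w|\le\tfrac54X+\tfrac18H.\tag{4.4}$$

The first active index is $F$, and (ii) and (4.4) hold at $y=0$. In the three cases below, we assume (4.4) up to the current point and determine the next active index. Afterwards we derive (4.4) from the pattern of the preceding steps.

Inequality (4.4) gives $|\omega(u_l,w)|\le H/50$. Hence

$$T_l\text{ has a score }<H\text{ if at most one of }p_{2l},p_{2l+1}\text{ is positive.}\tag{4.5}$$

At each activation of $F$ we have $\xi+p_0/N=H$. A short loop changes only the first of these two terms, and a long loop only the second. So the increase of $H$ between two activations of $F$ is added to $\xi$ or to $p_0/N$, respectively. It follows that $p_0\ge0$ and $X\le\xi\le H$ at these activations. After any step with $F$, and after any step of a long loop, we therefore have

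$$\text{score of }G_k\ \le\ -\xi+|w|\ \le\ \xi/4+H/8<H.\tag{4.6}$$

*Case 1: $F$ was active.* The step has lowered the scores of $Q$ and $V_{N-1}$, so they are less than $H$. By (ii), (4.5) and (4.6), the next index is $F$, $P$ or $V_1$.

*Case 2: a short loop.* All $p_j$ are constant. So $V_2,\dots,V_{N-1}$ and all $T_l$ stay below $H$. The active strategy keeps a score $\ge p_1$ and has a smaller index than $V_1$. Thus $V_1$ is not selected either.

The steps with $P$ lower the score of $F$, which then stays below $H$ until $Q$ is played. While $P$ is active, $Q$ has a negative score. Hence $P$ is followed by some $G_k$. The steps with the $G_k$ lower the score of $P$, so they are followed by $Q$. Finally, $Q$ lowers the scores of all $G_k$, while $P$ has a negative score. So it is followed by $F$, and (ii) is preserved.

*Case 3: a long loop.* When $V_1$ is selected, the score of $P$ is less than $H$, since $P$ has the smaller index. The same holds for $Q$ by Case 1. Both scores are constant during the loop. Together with (4.6), this excludes $P$, $Q$ and the $G_k$. The score of $F$ is lowered by $V_1$ and then remains constant until $V_{N-1}$ is played.

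The sum $p_1+p_{N-1}$ has not changed since the end of the previous long loop, or since the start. By (ii), it is at most $H$. Now $p_1=H$, so $p_{N-1}\le0$, and (iii) holds for $j=1$.

Let $V_j$ be active and let (iii) hold. The step lowers $p_{j-1}$. If $j=2l+1$ with $1\le l\le M$, it also lowers the score of $T_l$. By (iii) and (4.5), the next different index is $V_{j+1}$ (or $F$ if $j=N-1$). The only other possibility is $T_l$, if $j=2l$.

Suppose that $T_l$ is activated. Let $H^0\le H^1$ be the values of $H$ at the activations of $V_{2l}$ and $T_l$. The number $o=\omega(u_l,w)$ is not changed by these two strategies. At the activation of $T_l$,

$$p_{2l+1}=\tfrac32(H^1-o)-H^0>0\ge p_{2l+2}.\tag{4.7}$$

Steps with $T_l$ raise $p_{2l+1}$ and $p_{2l+2}$ equally, and lower $p_{2l-1}$ and $p_{2l}$. The other $T_k$ are excluded by (4.5). So the next different index is $V_{2l+1}$. By (4.7), the total length of the steps with $T_l$ in this loop is always at most $\frac32H$.

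We next verify (iii) for $j+1\le N-1$. Let $\Delta Y_j$ be the increase of $Y_j$ since the loop began. At the activation of $V_{j+1}$, the value $p_{j+1}$ has risen by $\Delta Y_j$, from a nonpositive number to $H$. So $\Delta Y_j\ge H$. For $j\ge2$, the value $p_{j-1}$ has fallen by $\Delta Y_j$ since the activation of $V_{j-1}$. Hence $p_{j-1}\le0$, as required.

At the end of the loop, let $H'$ and $H''$ be the values of $H$ at the previous and the new activation of $F$. Then

$$\Delta Y_{N-1}=\Delta Y_1+N(H''-H')\ge H'',$$

because $\Delta Y_1\ge H'$. Thus $p_{N-2}\le0$, and (ii) holds again.

*The motion of $w$.* Let $\lambda_l$ be the total length of the steps with $T_l$ in a long loop. Let $H^2$ be the value of $H$ at the activation of $V_{2l+1}$. We claim

$$\Big|\lambda_l-\tfrac34H^0-\tfrac94o\Big|\le\tfrac32(H^2-H^0).\tag{4.8}$$

If $T_l$ occurs, (4.7) gives $\frac23\lambda_l=H^2+H^0-\frac32(H^1-o)$. Then (4.8) follows from $H^0\le H^1\le H^2$. If $T_l$ is missing, then $\lambda_l=0$ and $H^2\ge\frac23(H^0+H^2)+o$. So $0\le H^0+3o\le H^2-H^0$, which gives (4.8) as well.

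Now take odd $l$, so that $u_l=\eta q=-u_{l+1}$ with $q=q_\nu$ or $q=q_\nu'$. The numbers $o$ for $l$ and $l+1$ are opposite. Subtracting the two relations (4.8), we see that this pair acts as

$$w\mapsto w+\kappa\,\omega(q,w)\,q+\varepsilon_l,\qquad|\varepsilon_l|\le3\eta\,\Delta_l.\tag{4.9}$$

Here $\varepsilon_l$ is a multiple of $q$, and $\Delta_l$ is the increase of $H$ between the activations of $V_{2l}$ and $V_{2l+3}$. An unfinished pair displaces $w$ by at most $\frac32\eta H$.

Without the errors $\varepsilon_l$, the maps (4.9) of group $\nu$ fix the orthogonal complement of $q_\nu,q'_\nu$. On the coordinates $(\varphi,\psi)$ with respect to $q_\nu,q'_\nu$, they are alternately the shears

$$\varphi\mapsto\varphi+\kappa\psi\qquad\text{and}\qquad\psi\mapsto\psi-\kappa\varphi.$$

Their product has determinant $1$ and trace $2-\kappa^2=2\cos(\pi/r)$. So its $r$th power is $-I$, which means that $w_0$ and $w_\nu$ are interchanged.

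Put $\Phi_\pm=\varphi^2\pm\kappa\varphi\psi+\psi^2$. After the first shear, $\Phi_-$ equals the previous value of $\Phi_+$. After the second, $\Phi_+$ equals the previous value of $\Phi_-$. Therefore every product of consecutive shears has a norm $\le\sqrt{(2+\kappa)/(2-\kappa)}\le1.1$.

The accumulated error of the exchange thus lies in the span of $q_\nu,q'_\nu$ and has a norm $\le3.3\,\eta\Delta$. Since $\sqrt2\cdot3.3\,\eta<1/20$, we obtain (iv).

*Proof of (4.4).* By (iv) and the definition of $X$, we have $\sum_\nu h(w_\nu)\le X+H/20$ outside the exchanges. There, (4.1) gives $|w|\le1.1(X+H/20)$. After any step within an exchange, the estimates just obtained give

$$|w|\le1.21\,(X+H/20)+3.3\,\eta H+1.5\,\eta H\le\tfrac54X+\tfrac18H.$$

This completes the induction. $\square$

### 4.3 The number of steps

**Lemma 4** *Consider any run for $A(d,m)$ and any $s>0$ with $\alpha:=\alpha(x(s))\le1/(28Nd)$. Then*

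$$s\ge10^{-6}\,d\ \alpha^{-1}\min\{m,\alpha^{-1}\}.\qquad\diamond\tag{4.10}$$

*Proof.* From now on, $H$ and $t$ denote the final values $H(s)$ and $t(s)$. The long loops divide the rest of the run into *phases*, which consist of steps with $F$ and short loops. Let $J$ phases be completed, and let $H_j$ be the maximal score at the end of phase $j$. With $H_{J+1}=H$, the sequence $H_1,\dots,H_{J+1}$ is nondecreasing.

*The length of a phase.* At the beginning of phase $j$, Lemma 3(ii) and (4.3) give $-H_j\le p_1\le0$. At its end, $p_1=H_j$. So its steps with $F$ have a total length between $NH_j$ and $2NH_j$. The upper bound also holds for an unfinished phase $J+1$.

Throughout phase $j$ we have $|y_F-y_G|=|\beta|\le H_j$. Hence

$$\text{the }G\text{-steps of phase }j\le J\text{ have a total length }\ge(N-2)H_j.\tag{4.11}$$

*The length of the whole run.* Consider a short loop, and let $H_P,H_Q$ be the maximal scores at the activations of $P$ and $Q$. Its $G$-steps have the total length $H_P+H_Q$. Its $P$-steps lower $\xi$ from at most $H_P$ to at least $-H_Q$, so their total length is not larger. In an unfinished short loop, they have a length $\le2H$. Thus

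$$y_G\le y_F+H,\qquad y_P\le y_G+2H,\qquad y_Q=y_P+\xi\le y_P+H.$$

All phases together therefore have a length at most $4y_F+8H$.

At the beginning of long loop $j$, (4.3) gives $\sum_{k=2}^{N-1}(-p_k)=p_0+p_1\le(N+1)H_j$. With these initial values, $\Delta Y_{k-1}\le H_{j+1}-p_k$ for $2\le k\le N-1$, even if the loop is unfinished. Also $p_0$ rises by at most $NH_{j+1}$. So

$$\sum_{k=1}^{N-2}\Delta Y_k\le2NH_{j+1},\qquad\Delta Y_{N-1}\le\Delta Y_1+NH_{j+1}\le3NH_{j+1}.$$

The length of the loop is at most $\sum_k\Delta Y_k\le5NH_{j+1}$. Altogether,

$$t\le14N\sum_{j=1}^{J+1}H_j.\tag{4.12}$$

*The share of each point.* Regard $w_0,\dots,w_{d-1}$ as $d$ labelled points, which keep their labels when they change planes. By Lemma 3(iv), each long loop moves the point in $W_\nu$ to $W_{\nu+1}$, indices mod $d$. Hence each point lies in $W_0$ during the phases of exactly one residue class mod $d$.

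Let $\Lambda$ be the total length of the $G$-steps made with a given point in completed phases. Each $j\le J-d+1$ has a member of this residue class among $j,\dots,j+d-1$. By monotonicity, the sum of the $H_j$ over the class is at least $\frac1d\big(\sum_{j\le J}H_j-(d-1)H\big)$. Using (4.11), (4.12) and $t\ge28NdH$, we get

$$\Lambda\ge\frac{N-2}d\Big(\frac t{14N}-dH\Big)\ge\frac t{29d}.\tag{4.13}$$

Let $E$ be the sum of all gains of this point and of the norms of its errors in completed exchanges. Then $h\le E$ holds for the point during all phases. The $d$ numbers $E$ have a sum $\le X+H/20\le2H$. So at least $d/2$ points satisfy

$$E\le4H/d.\tag{4.14}$$

*The length of a $G$-step.* Let a step with $G_k$ have the length $\lambda$ and raise $h(w_0)$ from $h$ to $h'$. Let $\sigma$ be the coordinate of $w_0$ in direction $c_k$ before the step. The orthogonal coordinate is $h$, and it does not change. With $\theta=\tan(\pi/m)\le3.5/m$, (4.1) gives

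$$|\sigma|\le\theta h\qquad\text{and}\qquad h^2+(\sigma+\lambda)^2\le(1+\theta^2)\,h'^2.$$

Hence

$$\lambda\le2\theta h'+\sqrt{h'^2-h^2}\le\frac{7E}m+\sqrt{2E\,(h'-h)}.$$

Let $s'$ be the number of steps which contribute to $\Lambda$. Their gains have a sum $\le E$. By the Cauchy–Schwarz inequality,

$$\Lambda\le E\Big(\frac{7s'}m+\sqrt{2s'}\Big).$$

For a point with (4.14), inequality (4.13) now yields

$$\frac1{116\,\alpha}\le\frac{7s'}m+\sqrt{2s'}.$$

One of the two terms on the right is at least $1/(232\alpha)$. So $s'\ge2\cdot10^{-6}\,\alpha^{-1}\min\{m,\alpha^{-1}\}$. Summation over at least $d/2$ points proves (4.10). $\square$

**Theorem 2** *(Lower estimate for all step lengths) Let $k=\min\{n,\delta^{-1/2}\}\ge5\cdot10^5$. There is an $(n,n)$ matrix $A$ with (A1) and $a=1$ such that, for every run (2.1) and every $s>0$,*

$$\alpha(x(s))\le\delta\quad\text{implies}\quad s\ge10^{-12}\ \delta^{-1}\,\min\{n,\delta^{-1}\}\,\min\{n,\delta^{-1/2}\}.\tag{4.15}$$

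*For given $n$, one matrix serves for all $\delta\le n^{-2}$, and then $s\ge10^{-12}\,n^2/\delta$.* $\diamond$

*Proof.* Put $d=\lfloor k/(25r)\rfloor$. Then $d\ge2$ and $d\ge k/(50r)$. Define $m$ by (4.2), so that $m\ge n/2$. Since $N\le8rd$, we have

$$28Nd\le224\,rd^2\le k^2\le\delta^{-1}.$$

Thus Lemma 4 applies to $A(d,m)$ whenever $\alpha(x(s))\le\delta$, and it gives (4.15). For $\delta\le n^{-2}$ we have $k=n$, so $d$ and $m$ do not depend on $\delta$. $\square$

## 5 Consequences and open questions

Conjecture (1.1) concerns the product of step number and error. Its best possible asymptotic value for order $n$ is

$$C(n)=\sup_A\ \inf_{\text{runs}}\ \liminf_{s\to\infty}\frac{s\,\alpha(x(s))}a,$$

where $A$ ranges over the $(n,n)$ matrices with (A1).

**Theorem 3** *For $n\ge5\cdot10^5$,*

$$10^{-12}\,n^2\le C(n)\le96\,n^2.\qquad\diamond$$

*Proof.* The upper bound is Theorem 1(ii). For the lower one, take the matrix of Theorem 2 for $\delta\le n^{-2}$, and any run. If $\alpha(x(s))\le n^{-2}$, we put $\delta=\alpha(x(s))>0$ and obtain $s\,\alpha(x(s))\ge10^{-12}n^2$. Otherwise $s\,\alpha(x(s))>s/n^2$, which exceeds this bound for large $s$. $\square$

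**Remark 1** In the sense of $C(n)$, the rule of Theorem 1(ii) is optimal up to an absolute constant. It needs one column and $O(n)$ operations per step, while the competing runs may use complete knowledge of the game.

**Remark 2** The failure of (1.1) is not confined to very high accuracy. For $n^{-1}\le\delta$ small, (4.15) has the order $\delta^{-5/2}$. This exceeds $n/\delta$ by an unbounded factor if $\delta=o(n^{-2/3})$.

We made no attempt to optimize the constants, and our matrices are far larger than those tested in [6]. The lower estimate is proved only for the initial vector zero, the smallest-index rule and equal step lengths for both players. The tie rule enters at the first step, and when $V_1$ ties with $F$, $P$, $Q$ or some $G_k$. Whether free tie-breaking permits fewer steps is open. It is also open whether the logarithm in (3.1) can be removed for a prescribed error $\delta$.
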